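\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\q}{\bm{q}}
\newcommand{\w}{\bm{w}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\src}{\texttt{r}}
\newcommand{\UMW}{\textsf{UMW}}
\newcommand{\LTF}{\textsf{LTF}}

\title{A Short Proof of the Throughput Optimality of\\ Universal Max-Weight Broadcast in Static Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider broadcasting from a single source in a static wireless network with point-to-multipoint transmissions. Sinha and Modiano proved that, for bounded i.i.d.\ arrivals at any rate below the broadcast capacity, the Universal Max-Weight policy with Least Transmitted First scheduling delivers packets at the arrival rate and has backlog $\mathcal{O}(\log t)$ almost surely. We give a short, self-contained proof of both conclusions. The proof bounds the backlog deterministically, by examining the few slots that precede the peak of the virtual queues. It uses no stationary randomized policy, no Markov chain theory and no stochastic drift theorem. It also shows that the throughput conclusion holds for every arrival sequence whose long-run rate exists and is below the capacity.
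\end{abstract}

\section{Introduction and Related Work}

In the \emph{broadcast problem}, every packet that arrives at a source must be delivered to all nodes of a network. Over a wireless medium one transmission reaches all neighbors of the sender, while interference limits which nodes may transmit together. Sinha and Modiano \cite{SM17} showed that the Universal Max-Weight (\UMW) policy, with Least Transmitted First (\LTF) packet scheduling, is throughput-optimal in this setting. Their theorem concerns static networks with one source, and their analysis uses bounded i.i.d.\ arrivals. We give a simpler proof for the same policy.

The proof in \cite{SM17} starts from a stationary randomized policy that has slack at every node. Comparison with this policy gives negative expected drift to a Markov chain of \emph{virtual queues}. Hajek's theorem \cite{Hajek} turns the drift into an exponential moment bound, which gives an almost sure logarithmic bound. An adversarial queueing argument adapted from Gamarnik \cite{Gamarnik} then carries the bound to the physical queues. The earlier analysis of \UMW{} for point-to-point links \cite{SM16} has the same plan, but passes through strong stability and obtains an $o(t)$ bound. Comparison with a stationary randomized policy remains the method in a recent extension to computing networks \cite{Li}.

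Our proof has three steps, none of which involves probability.
\begin{itemize}
\item We obtain all that we need about the capacity by counting weighted transmissions (Lemma~\ref{count}). This replaces the randomized policy, and with it any characterization of the capacity.
\item We bound the virtual queues by a single comparison: just before their peak, \UMW{} does at least as well as it would with the route and schedule that it chooses \emph{at} the peak (Theorem~\ref{virtual}). This replaces the stochastic drift analysis and Hajek's theorem.
\item We bound the physical queues by counting all packets above a given priority together (Theorem~\ref{physical}). An induction on the priority remains. It needs no per-route arrival counts and no estimate of the service lost to higher priorities.
\end{itemize}
Randomness enters only at the end, through the law of large numbers and Hoeffding's inequality for the scalar arrival sequence. Positive recurrence of the virtual queues, an intermediate result of \cite{SM17}, is neither used nor reproved.

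The ingredients have precedents. The quadratic potential goes back to Tassiulas and Ephremides \cite{TE}. Lemma~\ref{count} is an instance of weak linear programming duality; see \cite{WX} for the related view of Max-Weight through Blackwell approachability. Summing the quadratic drift over a window on an arbitrary sample path is the technique of Neely \cite{Neely}, who compares with a lookahead policy. Related sample-path analyses of Max-Weight appear in \cite{LJA,LM,STG}. Counting priority classes cumulatively over a busy period is the device used by Andrews et al.\ \cite{AAF} for the Farthest-To-Go and Nearest-To-Source protocols. What we add is the comparison at the peak, which allows Lemma~\ref{count} to stand in for a reference policy, and the resulting deterministic proof for \UMW.

Section~\ref{model} describes the model and the policy. Section~\ref{sec:virtual} bounds the virtual queues. Section~\ref{sec:physical} bounds the physical queues and proves the main result, Theorem~\ref{main}. Section~\ref{conclusion} concludes. The Appendix contains two complements that the proof does not use.

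\section{System Model and Problem Formulation}\label{model}

\subsection{Network Model}
The network is a fixed directed graph $\mathcal{G}(V,E)$ with $n\ge2$ nodes, all reachable from a source $\src$. Time is slotted, and ``time $t$'' means the beginning of slot $t$. In each slot a set of nodes $M\in\mathcal{M}$ is activated, where $\mathcal{M}$ is the family of independent sets of a conflict graph on $V$. We use only that $\mathcal{M}$ contains every singleton. An active node $i$ may transmit up to $c_i$ of the packets it holds, and each of them reaches all its out-neighbors. The $c_i$ are positive integers, and $c=\max_i c_i$.

In slot $t\ge0$, $A(t)$ packets arrive at the source. As in \cite{SM17}, the system is empty at time $0$. We put $A(t)=0$ for $t<0$ and write $A(s,t)=\sum_{\tau=s}^{t-1}A(\tau)$.

\subsection{Routes and Broadcast Capacity}
A \emph{connected dominating set} (CDS) is a set $D\ni\src$ such that each node of $D$ is reachable from $\src$ within $D$, and each node outside $D$ has an in-neighbor in $D$. Let $\mathcal{D}$ be the family of minimal CDSs, which we call \emph{routes}. Every CDS contains a route.

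A policy $\pi$ is any rule for choosing the activations and transmissions, possibly with knowledge of the future. Let $R^\pi(T)$ be the number of packets that have reached all nodes by time $T$. The \emph{broadcast capacity} $\lambda^*$ is the supremum of the arrival rates $\lambda$ at which some policy achieves $R^\pi(T)/T\to\lambda$ almost surely. The source must transmit every delivered packet, so $\lambda^*\le c$.

\subsection{The \UMW{} Policy with \LTF{} Scheduling}
For a vector $\w\ge0$ of node weights, define
\begin{equation}\label{dm}
d(\w)=\min_{D\in\mathcal{D}}\sum_{i\in D}w_i,\qquad
m(\w)=\max_{M\in\mathcal{M}}\sum_{i\in M}c_iw_i .
\end{equation}
The policy of \cite{SM17} maintains a vector $\q(t)$ of virtual queues, written $\bm{\tilde Q}(t)$ there, with $\q(0)=0$. In slot $t$ it acts as follows, breaking all ties arbitrarily.
\begin{enumerate}
\item \textbf{Route Selection.} The new packets get a route $D(t)$ that attains $d(\q(t))$.
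\item \textbf{Node Activation.} A set $M(t)$ that attains $m(\q(t))$ is activated. Put $\mu_i(t)=c_i$ for $i\in M(t)$ and $\mu_i(t)=0$ otherwise.
\item \textbf{Packet Scheduling (\LTF).} A new packet joins the physical queue of $\src$ as a copy of \emph{rank} $0$. When another node on its route first receives it, from a copy of rank $h$, that node enqueues a copy of rank $h+1$. Repeated receptions are ignored. Node $i$ transmits and dequeues its $\mu_i(t)$ copies of lowest rank, or all its copies if it has fewer.
\end{enumerate}
With $\bm{1}_D$ the indicator vector of $D$, the virtual queues evolve coordinatewise by
\begin{equation}\label{dyn}
\q(t+1)=\big(\q(t)+\x(t)\big)^+,\qquad \x(t)=A(t)\bm{1}_{D(t)}-\bm{\mu}(t).
\end{equation}
We let the policy run on the empty system in negative slots too. Then $\q(t)=0$ for $t\le0$, and \eqref{dyn} holds for all integers $t$.

Let $Q_i(t)$ be the number of copies waiting at node $i$ at time $t$, and write $R(t)$ for $R^{\UMW}(t)$. A copy descends from the source through a chain of copies at distinct nodes, so every rank is less than $n$. It will not matter whether a packet may leave the source in its arrival slot.

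\section{Analysis of the Virtual Network}\label{sec:virtual}

\subsection{A Bound on the Broadcast Capacity}

\begin{framed}
\begin{lemma}\label{count}
For every $\w\ge0$, we have $\lambda^*d(\w)\le m(\w)$.
\end{lemma}
\end{framed}
\begin{proof}
Run any policy $\pi$, and charge $w_i$ whenever node $i$ transmits a packet. Each slot costs at most $m(\w)$. If a packet has reached all nodes, then tracing first receptions backwards leads from any node to $\src$ through nodes that transmitted it. Its transmitters therefore form a CDS, and the packet has cost at least $d(\w)$. Hence $R^\pi(T)\,d(\w)\le T\,m(\w)$. Divide by $T$, let $T\to\infty$, and take the supremum over achievable rates.
\end{proof}

\subsection{The Peak of the Virtual Queues}
Let $T\ge0$ and $L\ge1$ be integers, and let $0<\epsilon<1$. Our only hypothesis on the arrivals is that no window of $L$ slots before time $T$ is overloaded:
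\begin{equation}\label{window}
A(t-L,t)\le(1-\epsilon)\lambda^*L\qquad\text{for all }t\le T .
\end{equation}
We write $\|\cdot\|$ for the Euclidean norm.

\begin{framed}
\begin{theorem}\label{virtual}
If \eqref{window} holds, then under \UMW{} we have $\max_{t\le T}\|\q(t)\|\le 6n^{3/2}c^2L/\epsilon$.
\end{theorem}
\end{framed}
\begin{proof}
Let $t\le T$ maximize $\|\q(t)\|$, and put $\w=\q(t)$. Below, $\tau$ ranges over the slots $t-L,\dots,t-1$. Let
\[
\y(\tau)=A(\tau)\bm{1}_{D(t)}-\bm{\mu}(t)
\]
be the net input in slot $\tau$ had the route and schedule of slot $t$ been used. The coordinates of $\x(\tau)$ and $\y(\tau)$ are at most $A(\tau)+c$ in absolute value, and $A(t-L,t)\le cL$. So both $\sum_\tau\|\x(\tau)\|$ and $\sum_\tau\|\y(\tau)\|$ are at most $b=2c\sqrt{n}\,L$. Since $\|\q(\tau+1)-\q(\tau)\|\le\|\x(\tau)\|$, we also have $\|\q(\tau)-\w\|\le b$.

The decisions of slot $\tau$ are optimal for the weights $\q(\tau)$. With the Cauchy--Schwarz inequality, this gives
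\[
\q(\tau)\cdot\x(\tau)\le\q(\tau)\cdot\y(\tau)\le\w\cdot\y(\tau)+b\|\y(\tau)\| .
\]
By \eqref{dyn}, $\|\q(\tau+1)\|^2-\|\q(\tau)\|^2\le2\q(\tau)\cdot\x(\tau)+\|\x(\tau)\|^2$. Summing over $\tau$, and using $\w\cdot\y(\tau)=A(\tau)d(\w)-m(\w)$, we obtain
\begin{equation}\label{sum}
\|\w\|^2-\|\q(t-L)\|^2\le2\big(A(t-L,t)\,d(\w)-L\,m(\w)\big)+3b^2 .
\end{equation}
The left side is nonnegative by the choice of $t$. By \eqref{window} and Lemma~\ref{count}, the right side is at most $3b^2-2\epsilon L\,m(\w)$. Hence $m(\w)\le6nc^2L/\epsilon$. Finally, singletons can be activated, so $\|\w\|\le\sqrt{n}\max_iw_i\le\sqrt{n}\,m(\w)$.
\end{proof}

\section{Analysis of the Physical Network}\label{sec:physical}

\subsection{A Bound on the Physical Queues}

\begin{framed}
\begin{theorem}\label{physical}
If $q_i(t)\le K$ for all $i\in V$ and $t\le T$, then under \LTF{} we have
\[
\sum_{i\in V}Q_i(T)\le n^{n+1}(K+2c).
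\]
\end{theorem}
\end{framed}
\begin{proof}
Let $Q_i^k(t)$ count the copies of rank less than $k$ waiting at node $i$ at time $t$, and let $N_k=\max_{0\le t\le T}\sum_iQ_i^k(t)$. Then $N_0=0$ and $\sum_iQ_i(T)\le N_n$.

Fix $k\ge1$, a node $i$ and a time $t\in[0,T]$. Let $s$ be the last time in $[0,t]$ with $Q_i^k(s)<c$; it exists because $Q_i^k(0)=0$. We count the copies of rank less than $k$ that leave and join the queue of $i$ in slots $s,\dots,t-1$.

\emph{Leaving.} Each of these slots $\tau$ other than $s$ begins with at least $c$ such copies at $i$, so \LTF{} transmits $\mu_i(\tau)$ such copies in it. In total, at least $\sum_{\tau=s}^{t-1}\mu_i(\tau)-c$ leave.

\emph{Joining.} Each packet joins the queue at most once. The packets that arrived at the source in slot $s$ or later contribute at most $\sum_{\tau=s}^{t-1}A(\tau)\mathbf{1}\{i\in D(\tau)\}$ copies. For an older packet that joins, consider its chain of copies from $\src$ to $i$, and take the last one created before time $s$. That copy is still waiting at time $s$, because its successor has not yet been created, and its rank is less than $k-1$. So older packets contribute at most $N_{k-1}$ copies.

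By \eqref{dyn}, $x_i(\tau)\le q_i(\tau+1)-q_i(\tau)$. Together with $Q_i^k(s)<c$, the two counts give
\[
Q_i^k(t)\le2c+N_{k-1}+\sum_{\tau=s}^{t-1}x_i(\tau)\le2c+N_{k-1}+K .
\]
Thus $N_k\le n(N_{k-1}+K+2c)$, and so $N_n\le(n+n^2+\dots+n^n)(K+2c)\le n^{n+1}(K+2c)$.
\end{proof}

\subsection{Throughput Optimality}
Theorems~\ref{virtual} and~\ref{physical} show that, on every sample path,
\begin{equation}\label{det}
\text{condition \eqref{window} implies}\qquad\sum_{i\in V}Q_i(T)\le8c^2n^{n+3}\,L/\epsilon .
\end{equation}
It remains to choose $L$. The resulting theorem contains both the physical queue bound and the throughput-optimality theorem of \cite[Section~5]{SM17}.

\begin{framed}
\begin{theorem}\label{main}
In the model of Section~\ref{model}, run \UMW{} with \LTF{} scheduling, and let $0\le\lambda<\lambda^*$.
\begin{enumerate}
\item[(a)] On every sample path with $A(0,t)/t\to\lambda$, we have
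\[
\frac1t\sum_{i\in V}Q_i(t)\to0\qquad\text{and}\qquad\frac{R(t)}{t}\to\lambda .
\]
In particular, these limits hold almost surely for i.i.d.\ arrivals of mean $\lambda$. Hence \UMW{} is throughput-optimal.
\item[(b)] For bounded i.i.d.\ arrivals of mean $\lambda$, we have $\sum_{i\in V}Q_i(t)=\mathcal{O}(\log t)$ almost surely.
\end{enumerate}
\end{theorem}
\end{framed}
\begin{proof}
Put $\delta=(\lambda^*-\lambda)/2$ and $\epsilon=\delta/\lambda^*$. Condition \eqref{window} then reads $A(t-L,t)\le(\lambda+\delta)L$ for all $t\le T$.

(a) Let $e(T)=\max_{0\le t\le T}|A(0,t)-\lambda t|$, which is $o(T)$. We have $A(t-L,t)\le\lambda L+2e(T)$ for $t\le T$, so \eqref{window} holds with $L=\lfloor2e(T)/\delta\rfloor+1=o(T)$. By \eqref{det}, $\sum_iQ_i(T)=o(T)$.

Suppose that a packet has arrived and has no waiting copy. Then the source has transmitted it, and by induction along paths from $\src$, so has every node of its route. It has therefore reached all nodes. Consequently
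\begin{equation}\label{deliver}
0\le A(0,T)-R(T)\le\sum_{i\in V}Q_i(T),
\end{equation}
and $R(T)/T\to\lambda$. The i.i.d.\ case follows by the strong law of large numbers.

(b) Let $A_{\max}>0$ bound the arrivals in a slot. For $T\ge2$, take $L=\lceil2(A_{\max}/\delta)^2\ln T\rceil$. By Hoeffding's inequality \cite{Hoeffding}, a sum of at most $L$ independent variables in $[0,A_{\max}]$ exceeds its mean by $\delta L$ or more with probability at most $\exp(-2\delta^2L/A_{\max}^2)\le T^{-4}$. A union bound over $t=1,\dots,T$ shows that \eqref{window} fails with probability at most $T^{-3}$. By the Borel--Cantelli lemma, almost surely \eqref{window} holds for all large $T$, and \eqref{det} gives the claim.
\end{proof}

\section{Conclusion}\label{conclusion}
In a static single-source network, the backlog of \UMW{} with \LTF{} is at most proportional to the length of any window over which the arrivals always stay a fixed fraction below capacity. Throughput optimality and the logarithmic bound of \cite{SM17} follow from two choices of this length. We have not tried to optimize the constant in \eqref{det}. Like the one produced by the induction in \cite{SM17}, it grows very quickly with $n$. We have also not treated the time-varying and multi-source extensions that \cite{SM17} mentions without proof.

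\begin{thebibliography}{99}
\bibitem{AAF} M.~Andrews, B.~Awerbuch, A.~Fern\'andez, T.~Leighton, Z.~Liu and J.~Kleinberg. Universal-stability results and performance bounds for greedy contention-resolution protocols. \emph{J.~ACM} 48(1):39--69, 2001.
\bibitem{Gamarnik} D.~Gamarnik. Stability of adaptive and nonadaptive packet routing policies in adversarial queueing networks. \emph{SIAM J.~Comput.} 32(2):371--385, 2003.
\bibitem{Hajek} B.~Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Adv.\ Appl.\ Probab.} 14(3):502--525, 1982.
\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J.~Amer.\ Statist.\ Assoc.} 58:13--30, 1963.
\bibitem{Li} P.~Li, J.~Zhang, J.~Llorca, X.~Fu, X.~Cheng and C.~Chen. Throughput-optimal control of distributed computing networks for service DAGs. arXiv:2611.05007, 2026.
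\bibitem{LM} Q.~Liang and E.~Modiano. Network utility maximization in adversarial environments. arXiv:1712.08672, 2017.
\bibitem{LJA} S.~Lim, K.~Jung and M.~Andrews. Stability of the Max-Weight protocol in adversarial wireless networks. arXiv:1201.3066, 2012.
\bibitem{Neely} M.~J.~Neely. Universal scheduling for networks with arbitrary traffic, channels, and mobility. arXiv:1001.0960, 2010.
\bibitem{STG} A.~Sharifnassab, J.~N.~Tsitsiklis and S.~J.~Golestani. Fluctuation bounds for the Max-Weight policy, with applications to state space collapse. arXiv:1810.09180, 2018.
\bibitem{SM16} A.~Sinha and E.~Modiano. Optimal control for generalized network-flow problems. arXiv:1611.08641, 2016.
\bibitem{SM17} A.~Sinha and E.~Modiano. Throughput-optimal broadcast in wireless networks with point-to-multipoint transmissions. In \emph{Proc.\ ACM MobiHoc}, 2017. arXiv:1702.05197. Journal version in \emph{IEEE Trans.\ Mobile Comput.} 20, 2021. We refer to the arXiv text.
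\bibitem{TE} L.~Tassiulas and A.~Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. \emph{IEEE Trans.\ Automat.\ Control} 37(12):1936--1948, 1992.
\bibitem{WX} N.~Walton and K.~Xu. Learning and information in stochastic networks and queues. arXiv:2105.08769, 2021.
\end{thebibliography}

\section{Appendix}

\subsection{Other Readings of the \LTF{} Rule}
Our rank is the hop counter in the implementation of \LTF{} described in \cite{SM17}. That paper also admits two other readings of the priority, and our proof covers both. Theorem~\ref{physical} uses three facts about ranks:
\begin{enumerate}
\item[(i)] Ranks lie in $\{0,\dots,n-1\}$.
\item[(ii)] The rank of a waiting copy never decreases.
\item[(iii)] If a packet arrived before time $s$ and joins the queue of $i$ with rank $h$ in slot $s$ or later, then a copy of it with rank less than $h$ is waiting at time $s$.
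\end{enumerate}
Under both of the following readings, (i) and (ii) are immediate.

First, let the rank be the number of times that the packet has been transmitted so far, anywhere in the network. The waiting copy found in the proof of Theorem~\ref{physical} is transmitted before the packet joins the queue of $i$. This raises the count and gives (iii).

Second, let the rank at $i$ be the distance from $\src$ to $i$ within the route. Take a shortest such path. At time $s$, the source has received the packet and $i$ has not, so some node on the path has received it while the next has not. That node has a waiting copy of smaller rank, which gives (iii).

\subsection{Arrivals at Rate Exactly $\lambda^*$}
The limits in Theorem~\ref{main}(a) also hold when $A(0,t)/t\to\lambda=\lambda^*$. Define $e(T)=o(T)$ as before. Fix an integer $k\ge1$ and let $L=\lceil T/k\rceil$. For large $T$ and all $t\le T$, we have $A(t-L,t)\le\lambda^*L+2e(T)\le2cL$. The derivation of \eqref{sum} did not use that $t$ is a peak. So \eqref{sum} holds for every $t\le T$, with $\w=\q(t)$ and $b=3c\sqrt{n}\,L$. By Lemma~\ref{count} and the bound $d(\w)\le nA(0,T)$,
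\[
\|\q(t)\|^2-\|\q(t-L)\|^2\le4n\,e(T)A(0,T)+27nc^2L^2 .
\]
Summing over $k$ consecutive windows, and using $\q(t-kL)=0$, we get
\[
\max_{t\le T}\|\q(t)\|^2\le\big(27nc^2/k+o(1)\big)T^2 .
\]
Since $k$ is arbitrary, $\max_{t\le T}\|\q(t)\|=o(T)$. Theorem~\ref{physical} and \eqref{deliver} now give $\sum_iQ_i(T)=o(T)$ and $R(T)/T\to\lambda^*$.

\end{document}
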